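\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\nn}[1]{|#1|_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\aint}{\alpha_{\mathrm{int}}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Exact Limits of Implicit Bias and of Interpolation\\ in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parameterized linear model fits its training data in infinitely many ways, and the implicit bias of the training algorithm chooses among these fits. For Gaussian data, Varma and Hassibi proved a lower bound on the generalization error of separable convex potentials and attained it under a log-concavity condition. We ask what is possible without these restrictions. We show that their scalar equation governs every rule that selects a point from the set of interpolators, and hence every potential, convex or not. The equation can have several solutions, and we identify the relevant one. For every prior with finite variance and all but countably many noise levels, we construct a potential that attains it. We then find the smallest error among all interpolators, including those whose potential depends on the data. It equals the Bayes error plus a closed-form term. It is strictly below the limit for data-independent potentials unless the whitened signal is an isotropic Gaussian, and the ratio between the two limits can be arbitrarily large. Both limits are also obtained for non-diagonal covariances.
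\end{abstract}

\section{Introduction}

When a linear model has more parameters $n$ than samples $m$, the weights that fit the data $(X,y)$ form an affine set $\mathcal B=\{\beta\in\R^n:X\beta=y\}$. The training loss vanishes on all of $\mathcal B$, while the test error varies widely over it. Many algorithms resolve this ambiguity by minimizing a potential. For example, mirror descent with a strictly convex potential $\Psi$, started at the minimizer of $\Psi$ and run with suitable steps, converges to
\begin{equation}\label{eq:bias}
\hat\beta\in\argmin_{\beta\in\mathcal B}\Psi(\beta);
\end{equation}
see \cite{GLSS,AH}. Choosing $\Psi$ is therefore a statistical design problem.

Varma and Hassibi \cite{VH} studied this problem for Gaussian features with diagonal covariance $\Sigma$, noise variance $\sigma^2$ and $m/n\to\delta<1$. They take the pairs $(\Sigma_{ii},\beta_i^*)$ to be independent copies of $(\Lambda^2,B)$. Let $H$ be an independent standard Gaussian, and let $p(\cdot|\Lambda)$ be the conditional density of $V_\alpha=B+\alpha H/(\sqrt\delta\Lambda)$. Their main theorem \cite[Theorem 3.4]{VH} says that no \emph{separable convex} potential has limiting error below $\alpha_*^2$, where $\alpha_*$ solves
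\begin{equation}\label{eq:VH}
\alpha^2=\frac{\delta\sigma^2}{1-\delta}+\frac{\delta(1-\delta)}{\mathcal I_\Lambda(V_\alpha)},
\qquad
\mathcal I_\Lambda(V_\alpha)=\E\bigg[\Big(\frac{p'(V_\alpha|\Lambda)}{\Lambda\,p(V_\alpha|\Lambda)}\Big)^2\bigg].
\end{equation}
They attain the bound when $p(\cdot|\Lambda)$ is log-concave \cite[Theorem 3.6]{VH}. Their proof passes through the asymptotic optimality conditions of a separable convex program, so it does not cover other potentials. They also note that data-dependent interpolators are outside their class \cite[Remark 3.9]{VH}. This leaves the following question.
\begin{center}
\emph{How well can an unrestricted potential generalize, and can other interpolators do better?}
\end{center}

We answer both parts. The starting point is that $\mathcal B$ carries less information than $(X,y)$. After whitening, $\mathcal B$ behaves like the solution set of a \emph{noiseless} problem whose signal has been perturbed by Gaussian noise of variance $\sigma^2/(1-\delta)$. Equation \eqref{eq:VH} turns out to be the Bayes fixed-point equation of that problem. It therefore expresses a limit on information, which holds with or without convexity. An interpolator that also uses the singular values and singular vectors of the design can go below it, and we compute by how much.

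\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. On $\R^n$ we use the normalized quantities $\ip uv=u^Tv/n$ and $\nn u=\|u\|/\sqrt n$. The letters $h,h'$ denote standard Gaussian vectors and $H$ a standard Gaussian scalar, independent of everything introduced before them. Mutual information $I(\cdot\,;\cdot)$ is in nats. A term $o_P(1)$ tends to zero in probability as $n\to\infty$. An \emph{estimator} is a measurable function of the data and of independent auxiliary randomness. \emph{Replicas} are conditionally independent samples from a posterior distribution.

\section{Problem Setup}

We observe $y_i=x_i^T\beta^*+z_i$ for $i\le m$, and $X$ has rows $x_i^T$.

\begin{assumption}[Proportional regime]\label{a1}
$m=\lfloor\delta n\rfloor$ for a fixed $\delta\in(0,1)$, and $n\to\infty$.
\end{assumption}

\begin{assumption}[Features and noise]\label{a2}
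$x_i=\Sigma^{1/2}g_i$ with $g_i\sim\mathcal N(0,I_n/n)$, and $z_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. The $g_i$, the $z_i$ and $\beta^*$ are independent. The matrices $\Sigma$ are deterministic, positive definite and uniformly bounded in operator norm.
\end{assumption}

\begin{assumption}[Signal]\label{a3}
The coordinates of $\beta^*$ are independent, and
\[
\lim_{K\to\infty}\limsup_n\frac1n\sum_i\E[(\beta_i^*)^2;\,|\beta_i^*|>K]=0.
\]
For $\xi=\Sigma^{1/2}\beta^*$, the limits $\rho=\lim_n\E\nn\xi^2$ and $J(\gamma)=\lim_n n^{-1}I(\xi;\sqrt\gamma\,\xi+h)$, $\gamma\ge0$, exist.
\end{assumption}

These assumptions are in force throughout. We call the setting of \cite{VH} the \emph{diagonal model}; there $\Lambda$ is positive and bounded, and $\E B^2<\infty$. Conditionally on $\Sigma$, it satisfies our assumptions almost surely, by the strong law of large numbers, with
\[
J(\gamma)=I(B;\sqrt\gamma\,\Lambda B+H\mid\Lambda).
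\]

The generalization error of $\beta$ is
\[
r(\beta)=\sigma^2+\nn{\Sigma^{1/2}(\beta-\beta^*)}^2 .
\]
An \emph{interpolator} is an estimator with values in $\mathcal B$. We call it \emph{set-based} if it depends on $(X,y)$ only through the set $\mathcal B$. All estimators may depend on $n,\delta,\sigma,\Sigma$ and the prior. The rule \eqref{eq:bias} is set-based for every data-independent $\Psi$, provided that ties are broken using only $\mathcal B$ and independent randomness. Some such proviso is needed, since every interpolator minimizes $\Psi\equiv0$.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A lower bound for every implicit bias.} No set-based interpolator has error below an explicit value $\alpha_\circ^2$ (Theorem \ref{thm:lower}). In the diagonal model $\alpha_\circ$ solves \eqref{eq:VH}. We assume neither convexity nor separability, nor that the error converges.
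\item \textbf{Attainment without log-concavity.} A continuous, coercive, data-independent potential attains $\alpha_\circ^2$, outside a countable set of noise levels (Theorem \ref{thm:attain}).
\item \textbf{The best interpolator.} We find the exact optimum $\aint^2$ over all interpolators (Theorem \ref{thm:int}) and characterize when it equals $\alpha_\circ^2$ (Corollary \ref{cor:gap}).
\item \textbf{Unbounded gaps.} Separable convex potentials can be worse than $\alpha_\circ^2$ by any factor, and $\alpha_\circ^2$ can be worse than $\aint^2$ by any factor (Section \ref{sec:examples}).
\end{itemize}

\subsection{Related Work}

The closest work is \cite{VH}. For penalized least squares, lower bounds over convex penalties and log-concavity criteria for attaining them are due to Celentano and Montanari \cite{CM} for Gaussian designs, and to Tan, Yang and Rush \cite{TYR} for rotationally invariant designs.

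Several papers treat interpolators outside the form \eqref{eq:bias}. Muthukumar et al.\ \cite{MVSS} analyze an oracle that knows $\beta^*$; its error in our setting is $\sigma^2/(1-\delta)$. Following Amari et al.\ \cite{Am}, Oravkin and Rebeschini \cite{OR} found the best interpolator that is linear in $y$, which is a projection of the best linear estimator onto $\mathcal B$. The estimator in Theorem \ref{thm:int} is its natural nonlinear counterpart, and our contribution there is the exact error. Cheng, Duchi and Kuditipudi \cite{CDK} study the cost of constraining the training error for Gaussian priors or linear estimators. Cheng and Barber \cite{CB} bound this cost from below for general priors, using the operator norm of the design. Theorem \ref{thm:int} gives its limit at zero training error.

Our proofs borrow two tools. The first is the replica formula for the Bayes error in Gaussian linear models \cite{RP,BDMK}. We need it for dependent coordinates and without noise, so we include a proof. That proof follows the one-measurement-at-a-time analysis of \cite{RP}, the adaptive interpolation of \cite{BM} and the Hamilton--Jacobi viewpoint of \cite{Mo}, and we claim no novelty for it. The second is Subag's observation that free energies of many nearly orthogonal replicas concentrate uniformly over their center \cite{Su,CPS}. Qiu and Sen \cite{QS} used it in regression, and it underlies our potential. Placing all replica overlaps in one bin is also a device from that literature; see for instance \cite{Pei}. Celentano et al.\ \cite{CFLM} approximate the posterior marginals by a local minimizer of a related function, the TAP free energy. Finally, Lemma \ref{lem:reduce} can be read as the noise folding of \cite{AE} run in reverse.

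\section{Main Results}

We first introduce two scalar minimization problems. We then state the lower bound, construct a potential that attains it, and pass to arbitrary interpolators. All proofs are in the appendices.

\subsection{Two Scalar Problems}

Put $s^2=\sigma^2/(1-\delta)$ and define
\begin{subequations}\label{eq:D}
\begin{align}
D(a)&=J(\delta/a)+\tfrac12\log a-\tfrac{1-\delta}2\log(a-\delta s^2), && a>\delta s^2,\\
D_B(a)&=J(\delta/a)+\tfrac\delta2\big(\log a+\sigma^2/a\big), && a>0.
\end{align}
\end{subequations}
Both functions are continuous and tend to $+\infty$ at the ends of their domains. Let $\alpha_\circ^2$ and $\alpha_B^2$ be their smallest global minimizers.

\begin{proposition}\label{prop:scalar}
Fix $\delta$ and $J$. For all but countably many $\sigma$, both $D$ and $D_B$ have a unique global minimizer. In the diagonal model, $D'(\alpha^2)=0$ if and only if $\alpha$ solves \eqref{eq:VH}.
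\end{proposition}

Thus $\alpha_\circ=\alpha_*$ whenever \eqref{eq:VH} has a single solution. Uniqueness is asserted in \cite{VH}, but it can fail (Proposition \ref{prop:rad}). In that case the argument of \cite{VH} gives the smallest solution as a lower bound, and $\alpha_\circ$ is at least that large.

\subsection{Fundamental Limits}

\begin{theorem}[Lower bound for every implicit bias]\label{thm:lower}
For every sequence of set-based interpolators $\hat\beta$ and every $\epsilon>0$,
\[
\mathbb P\big(r(\hat\beta)<\alpha_\circ^2-\epsilon\big)\to0 .
\]
\end{theorem}

The theorem covers non-separable and non-convex potentials, potentials that change with $n$, and random selections from $\mathcal B$. It holds at every noise level.

\subsection{Optimal Implicit Bias}\label{sec:potential}

Let $\pi$ be the law of $\xi$. Fix $\eta\in(0,1)$ and set
\[
R^2=\rho+s^2+1,\qquad k=\lceil4R^4/\eta^2\rceil,\qquad q=\rho+(1+\delta)s^2-\alpha_\circ^2 .
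\]
For a tuple $\mathbf x=(x^1,\dots,x^k)$ of vectors in $\R^n$, let $\bar x$ be its mean and $C(\mathbf x)=\frac1k\sum_i(x^i-\bar x)(x^i-\bar x)^T$. Choose an $\eta$-net of the ball $\{\nn c\le R\}$, in the norm $\nn\cdot$, with at most $(3R/\eta)^n$ points. For $c$ in the net put
\[
T_c=\big\{\mathbf x:\ \max_i\nn{x^i}\le R,\quad \nn{\bar x-c}\le\eta,\quad \|C(\mathbf x)\|_F\le2\eta n\big\}.
\]
Let $\mathcal N$ consist of the net points with $\pi^{\otimes k}(T_c)>0$. For $c\in\mathcal N$ and a uniformly random orthogonal projector $P$ of rank $m$, define
\[
W_c(P)=-\frac1{kn}\log\int_{T_c}\exp\Big(-\frac{k\tr(PC(\mathbf x))}{2s^2}\Big)\,\pi^{\otimes k}(d\mathbf x),
\qquad w_c=\E W_c(P).
\]
Our potential is
\begin{equation}\label{eq:Psi}
\Psi_\eta(\beta)=\min_{c\in\mathcal N}\Big\{w_c+\frac{\nn{\Sigma^{1/2}\beta-c}^2}{2s^2}\Big\}+\big(\nn{\Sigma^{1/2}\beta}^2-q\big)_+ .
\end{equation}
It is deterministic. The proof shows that $\mathcal N$ is nonempty for large $n$, and then $\Psi_\eta$ is continuous and coercive.

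\begin{theorem}[Attainment]\label{thm:attain}
Suppose that $D$ has a unique global minimizer. There is a sequence $\eta_n\to0$ such that
\[
\sup\Big\{|r(\hat\beta)-\alpha_\circ^2|:\ \hat\beta\in\argmin_{\beta\in\mathcal B}\Psi_{\eta_n}(\beta)\Big\}\toP0 .
\]
\end{theorem}

So $\alpha_\circ^2$ is the exact optimum over all potentials. When \eqref{eq:VH} has one solution and the log-concavity condition of \cite{VH} holds, their much simpler convex potential has the same error. Theorem \ref{thm:lower} then shows that it is optimal among all set-based rules.

\subsection{Optimal Interpolation}

Let $\bar\beta=\E[\beta^*\mid X,y]$, and let
\begin{equation}\label{eq:best}
\hat\beta_{\mathrm{int}}=\argmin_{\beta\in\mathcal B}\,(\beta-\bar\beta)^T\Sigma(\beta-\bar\beta).
\end{equation}
This potential is quadratic, but its center depends on the data.

\begin{theorem}[Exact cost of interpolation]\label{thm:int}
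Suppose that $D_B$ has a unique global minimizer, and put
\begin{equation}\label{eq:aint}
\aint^2=\alpha_B^2+\frac{\delta s^4}{\alpha_B^2+\delta s^2}.
\end{equation}
Then $r(\bar\beta)\toP\alpha_B^2$ and $r(\hat\beta_{\mathrm{int}})\toP\aint^2$. Every sequence of interpolators satisfies $\mathbb P(r(\hat\beta)<\aint^2-\epsilon)\to0$ for all $\epsilon>0$.
\end{theorem}

The prior and the covariance enter \eqref{eq:aint} only through the Bayes error $\alpha_B^2$.

\begin{corollary}[When a fixed potential suffices]\label{cor:gap}
In the diagonal model, suppose that $D$ and $D_B$ have unique global minimizers. Then
\[
\alpha_B^2<\aint^2\le\alpha_\circ^2 .
\]
The second inequality is an equality if and only if the law of $\Lambda B$ given $\Lambda$ is Gaussian, with a variance (possibly zero) that does not depend on $\Lambda$.
\end{corollary}

\section{Special Cases}\label{sec:examples}

\textbf{Gaussian.} Let $B\sim\mathcal N(0,1)$ be independent of $\Lambda$. The stationarity conditions for $D$ and $D_B$ are
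\[
\E\frac{a-\delta s^2}{\delta\Lambda^2+a}=1-\delta
\qquad\text{and}\qquad
\frac{\sigma^2}a+\E\frac{\Lambda^2}{\delta\Lambda^2+a}=1 .
\]
Both left sides are strictly monotone in $a$, so both minimizers are unique. Here \eqref{eq:best} is the interpolator of \cite{OR}. By Corollary \ref{cor:gap}, it strictly beats every data-independent potential exactly when $\Lambda$ is not constant. This settles the comparison raised in \cite[Remark 3.9]{VH}.

\medskip\noindent\textbf{Rademacher.} At low noise a non-convex potential matches the oracle error $s^2$, while the error of separable convex potentials need not even tend to zero.

\begin{proposition}\label{prop:rad}
Let $\Lambda=1$ and let $B$ be uniform on $\{\pm1\}$.
\begin{enumerate}[label=(\alph*)]
\item For every $\delta$, we have $\alpha_\circ^2/s^2\to1$ as $\sigma\to0$.
\item If $\delta<1/2$, there is $c(\delta)>0$ such that the limiting error given by \cite[Theorem 3.1]{VH} is at least $c(\delta)$, for every separable convex potential and every $\sigma$.
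\item If $\delta<\E\Var(B\mid B+H)$ and $\sigma$ is small, then \eqref{eq:VH} has more than one solution.
\end{enumerate}
\end{proposition}

\noindent\textbf{Uniform on a grid.} The information lost in passing from $(X,y)$ to $\mathcal B$ can move the problem across a phase transition. The best interpolator then matches the oracle while every fixed potential fails.

\begin{proposition}\label{prop:grid}
Fix $\delta\in(0,1)$. Let $\Lambda=1$ and let $B$ be uniform on $\{1/N,2/N,\dots,1\}$. There are noise levels $\sigma_N\to0$, at which $D$ and $D_B$ have unique minimizers, such that $\aint^2/s^2\to1$ and $\liminf\alpha_\circ^2>0$ as $N\to\infty$.
\end{proposition}

\section{Conclusion}

Equation \eqref{eq:VH}, with the solution selected by $D$, gives the best error of any data-independent implicit bias. Formula \eqref{eq:aint} gives the best error of any interpolator. These are statistical results. The potential \eqref{eq:Psi} can have exponentially many pieces, and we give no efficient algorithm for minimizing it or for computing $\bar\beta$. We have not determined the best convex potential when log-concavity fails, nor the optimum at the countably many noise levels where minimizers in \eqref{eq:D} tie.

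\begin{thebibliography}{99}\small
\bibitem{Am} S. Amari, J. Ba, R. Grosse, X. Li, A. Nitanda, T. Suzuki, D. Wu and J. Xu. When does preconditioning help or hurt generalization? ICLR, 2021.
\bibitem{AE} E. Arias-Castro and Y. C. Eldar. Noise folding in compressed sensing. \emph{IEEE Signal Process. Lett.}, 2011.
\bibitem{AH} N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. ICLR, 2019.
\bibitem{BDMK} J. Barbier, M. Dia, N. Macris and F. Krzakala. The mutual information in random linear estimation. arXiv:1607.02335.
\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CFLM} M. Celentano, Z. Fan, L. Lin and S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. Preprint, 2023.
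\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 2022.
\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag. The generalized TAP free energy. arXiv:1812.05066.
\bibitem{CB} C. Cheng and R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.
\bibitem{CDK} C. Cheng, J. Duchi and R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. arXiv:2202.09889.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{DF} P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 1984.
\bibitem{GLSS} S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
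\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{Me} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge, 2019.
\bibitem{Mo} J.-C. Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue}, 2021.
\bibitem{Mu} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{MVSS} V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139.
\bibitem{OR} E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. arXiv:2110.11258.
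\bibitem{Pei} Y. R. Pei. TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses. arXiv:2610.06490.
\bibitem{QS} J. Qiu and S. Sen. The TAP free energy for high-dimensional linear regression. arXiv:2203.07539.
\bibitem{RP} G. Reeves and H. D. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.
\bibitem{Su} E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
\bibitem{TYR} B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\bibitem{VH} K. N. Varma and B. Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187.
\end{thebibliography}

\appendix

\section{Useful Facts}

\begin{proposition}[Gaussian channels \cite{GSV,GWSV}]\label{f:channel}
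Let $\theta$ have finite second moment and let $\mathcal D$ be side data. The map $\gamma\mapsto I(\theta;\sqrt\gamma\theta+h\mid\mathcal D)$ is concave, with derivative $\frac12\E\|\theta-\E[\theta\mid\mathcal D,\sqrt\gamma\theta+h]\|^2$. For scalar $\theta$ and $\gamma>0$, let $p$ be the density of $\theta+H/\sqrt\gamma$ given $\mathcal D$, let $\mathcal V$ be the posterior variance, and let $\mmse(\gamma)=\E\mathcal V$. With the derivatives of $\log p$ evaluated at the observation,
\[
\mathcal V=\gamma^{-1}+\gamma^{-2}(\log p)'',\qquad
\E[((\log p)')^2]=\gamma-\gamma^2\mmse(\gamma),\qquad
\mmse'(\gamma)=-\E\mathcal V^2 .
\]
\end{proposition}

\begin{proposition}[Concentration; {\cite[Chapter 3]{BLM}, \cite[Theorem 5.17]{Me}}]\label{f:conc}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $u$ have independent coordinates in $[-K,K]$. If $F(u,h)$ is locally Lipschitz and convex in $u$, then $\Var F\le4K^2\E\|\nabla_uF\|^2+\E\|\nabla_hF\|^2$.
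\item Let $P$ be a uniformly random orthogonal projector of fixed rank in $\R^n$. If $W$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P(|W(P)-\E W(P)|>t)\le2e^{-cnt^2/L^2}$ for an absolute constant $c>0$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Gaussian matrices \cite{Mu,DS}]\label{f:wishart}
Let $G\in\R^{j\times n}$ have independent $\mathcal N(0,1/n)$ entries, with $j/n\to t$. Every moment of $\|G\|$ is bounded in $n$. Suppose $t<1$. Then the smallest singular value of $G$ tends to $1-\sqrt t$ in probability. The matrix $O=(GG^T)^{-1/2}G$ has uniformly random orthonormal rows and is independent of $GG^T$. For a fixed unit vector $u$, the variable $n/(u^T(GG^T)^{-1}u)$ is $\chi^2_{n-j+1}$.
\end{proposition}

For densities $p_1,p_2$ put $d_H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$. This is at most their Kullback--Leibler divergence. Factoring $p_1-p_2$ and applying Cauchy--Schwarz gives, for any statistic $Y$,
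\begin{equation}\label{eq:hell}
(\E_{p_1}Y-\E_{p_2}Y)^2\le2d_H^2\,(\E_{p_1}Y^2+\E_{p_2}Y^2).
\end{equation}

\begin{lemma}[Random projections, after \cite{DF}]\label{lem:clt}
Let $w^1,w^2$ be conditionally i.i.d.\ given $\mathcal D$, with $\nn{w^1}^2\toP M$ and $\ip{w^1}{w^2}\toP0$. Let $g\sim\mathcal N(0,I_n/n)$ be independent of them and of $\mathcal D$. Then the law of $g^Tw^1$ given $(\mathcal D,g)$ converges weakly, in probability, to $\mathcal N(0,M)$.
\end{lemma}
\begin{proof}
At each frequency $u$, the mean squared difference of the two characteristic functions is
$\E e^{-u^2\nn{w^1-w^2}^2/2}-2e^{-u^2M/2}\E e^{-u^2\nn{w^1}^2/2}+e^{-u^2M}$, which tends to zero.
\end{proof}

\section{Precise Asymptotics of the Bayes Error}

In the model $\mathcal M(t,\kappa,\omega)$ the signal is $\theta=\xi+\kappa h$. We observe $j$ rows $g_i\sim\mathcal N(0,I_n/n)$, where $j/n\to t>0$, and labels $y_i=g_i^T\theta+\omega e_i$ with independent standard Gaussians $e_i$. We allow either $\omega>0$ and $\kappa\ge0$, or $\omega=0$, $\kappa>0$ and $t<1$. Write $G$ for the matrix of rows, $\bar\theta$ for the posterior mean, and $\rho_\kappa=\rho+\kappa^2$. By the chain rule,
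\[
n^{-1}I(\theta;\sqrt\gamma\theta+h')\to J_\kappa(\gamma):=J\Big(\frac\gamma{1+\kappa^2\gamma}\Big)+\frac12\log(1+\kappa^2\gamma).
\]
Let $M_-+\omega^2$ and $M_++\omega^2$ be the smallest and largest global minimizers over $a>0$ of
\begin{equation}\label{eq:Dgen}
J_\kappa(t/a)+\tfrac t2\big(\log a+\omega^2/a\big).
\end{equation}
This function is jointly continuous in $(a,t,\kappa,\omega)$. It tends to infinity as $a\to0$ or $a\to\infty$, locally uniformly over the allowed parameters. Hence $M_-$ is lower semicontinuous and $M_+$ is upper semicontinuous in the parameters.

\begin{proposition}\label{prop:bayes}
In $\mathcal M(t,\kappa,\omega)$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\limsup_n\E\nn{\theta-\bar\theta}^2\le M_+$.
\item Every sequence of estimators $b$ satisfies $\nn{b-\theta}^2\ge M_--o_P(1)$.
\item If $M_-=M_+=M$, then $\nn{\theta-\bar\theta}^2\to M$ in $L^1$ and $\nn{\bar\theta}^2\toP\rho_\kappa-M$. Moreover, $\ip{\theta-\bar\theta}u\toP0$ for every sequence of estimators with $\nn u\le1$.
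\end{enumerate}
\end{proposition}

\begin{proof}
The vector $\theta$ is the image of $(\beta^*,h)$ under a linear map of bounded norm. Let $\theta^K$ be the image after all coordinates of absolute value above $K$ are set to zero. Assumption \ref{a3} gives $\lim_K\limsup_n\E\nn{\theta-\theta^K}^2=0$. Proposition \ref{f:conc}(a) gives $\Var\nn{\theta^K}^2=O_K(1/n)$. Hence
\begin{equation}\label{eq:norm}
\nn\theta^2\to\rho_\kappa\quad\text{in }L^1 .
\end{equation}
In particular, the squared normalized norms of all conditional expectations of $\theta$ form a uniformly integrable family.

In Steps 1--4 we assume $\omega>0$. Let $\mathcal D_j$ be the first $j$ rows and labels. Add a side observation $\tilde y=\sqrt\lambda\theta+h'$, and put
\[
f_n(t,\lambda)=n^{-1}I(\theta;\mathcal D_{\lfloor tn\rfloor},\tilde y).
\]
One row adds at most $\frac12\log(1+\E\nn\theta^2/\omega^2)$ to the information. By Proposition \ref{f:channel}, $f_n$ is concave and uniformly Lipschitz in $\lambda$. So we may pass to a subsequence along which $f_n\to f$ locally uniformly. The limit is Lipschitz, concave in $\lambda$, and satisfies $f(0,\cdot)=J_\kappa$. Call $(t,\lambda)$ \emph{regular} if $t,\lambda>0$ and $M(t,\lambda):=2\partial_\lambda f(t,\lambda)$ exists. For each $t>0$, all but countably many $\lambda$ give regular points.

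\medskip\noindent\textbf{Step 1: overlaps at regular points.}
Fix a regular point and any $j$ with $j/n\to t$. Let $\pi_\theta$ be the law of $\theta$, and put
\[
\mathcal L_\lambda(x)=\frac{y^TGx-\|Gx\|^2/2}{\omega^2}+\lambda\theta^Tx+\sqrt\lambda\,h'^Tx-\frac\lambda2\|x\|^2,
\qquad F(\lambda)=\log\int e^{\mathcal L_\lambda}d\pi_\theta .
\]
We first show that $F/n$ concentrates. Restricting the integral to $\nn x^2\le\rho_\kappa+1$ changes $F$ by $o_P(1)$, because this ball has posterior mass tending to one. With $\pi_\theta$ held fixed, the restricted function is convex and $C(1+\|G\|^2)\sqrt n$-Lipschitz in the planted vector $\theta$. Replacing that vector by $\theta^K$ therefore changes it by at most $Cn(1+\|G\|^2)\nn{\theta-\theta^K}$. After the replacement, its gradients in the truncated coordinates and in the standard Gaussians $(\sqrt nG,e,h')$ have mean square $O_K(n)$. So its variance is $O_K(n)$, by Proposition \ref{f:conc}(a).

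Completing squares and applying Jensen's inequality gives
\[
|F|\le\tfrac12\big(\|y\|^2/\omega^2+\|\tilde y\|^2\big)+\big(\|G\|^2/\omega^2+\lambda\big)\E\|\theta\|^2,
\]
so $F/n$ is uniformly integrable. Letting $n\to\infty$ and then $K\to\infty$, we get $(F-\E F)/n\toP0$. Since $\E F=\E\mathcal L_\lambda(\theta)-I(\theta;\mathcal D_j,\tilde y)$, it follows that for every $\lambda'$,
\[
(F(\lambda')-F(\lambda))/n\toP(\lambda'-\lambda)\rho_\kappa/2-f(t,\lambda')+f(t,\lambda).
\]

Let $x$ be a replica given $(\mathcal D_j,\tilde y)$, and put $Q=\ip x\theta$. The pairs $(x,\tilde y)$ and $(\theta,\tilde y)$ have the same law. Hence $\nn x^2\toP\rho_\kappa$ and $\ip x{h'}=\sqrt\lambda(\rho_\kappa-Q)+o_P(1)$, which gives
\[
(\mathcal L_{\lambda'}(x)-\mathcal L_\lambda(x))/n=(\lambda'-\lambda)Q/2+O((\lambda'-\lambda)^2)+o_P(1).
\]
The posterior mean of $e^{\mathcal L_{\lambda'}-\mathcal L_\lambda}$ is $e^{F(\lambda')-F(\lambda)}$. By Markov's inequality, the left side above is at most $(F(\lambda')-F(\lambda))/n+o_P(1)$. Letting $\lambda'\to\lambda$ from each side gives $Q\to\rho_\kappa-M(t,\lambda)$ in probability, and in $L^1$ by \eqref{eq:norm}.

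Now let $x^1,x^2,\dots$ be replicas, and let $w^i$ be $x^i$ minus the posterior mean. The variable $\ip{x^1}{x^2}$ has the law of $Q$. Its conditional expectations given the data, and given the data and $x^1$, have the same $L^1$ limit. Expanding the inner products yields
\begin{equation}\label{eq:orth}
\ip{w^i}{w^l}\to M(t,\lambda)\,1\{i=l\}\quad\text{in }L^1 .
\end{equation}

\noindent\textbf{Step 2: one more row.}
Put $\Phi(M)=\frac12\log(1+M/\omega^2)$. The information added by row $j+1$ is the mean of $I(U;U+\omega H)$, where $U$ has the law of $g_{j+1}^Tw^1$ given $(\mathcal D_j,\tilde y,g_{j+1})$. Gaussian inputs maximize this information at fixed second moment, so by Jensen's inequality the mean is at most $\Phi(\E\nn{w^1}^2)$. At a regular point its lower limit is at least $\Phi(M(t,\lambda))$. This follows from \eqref{eq:orth}, Lemma \ref{lem:clt}, weak lower semicontinuity of mutual information and Fatou's lemma. Summing the increments, by Fubini's theorem and dominated convergence, we obtain
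\[
\partial_tf=\Phi(2\partial_\lambda f)\quad\text{almost everywhere.}
\]

\noindent\textbf{Step 3: solving the equation.}
Let $\ell(\gamma)=\frac12(\omega^2\gamma-1-\log(\omega^2\gamma))$, a convex function. Then $\Phi(M)-\gamma M/2\le\ell(\gamma)$, with equality at $\gamma=1/(\omega^2+M)$. We claim that
\begin{equation}\label{eq:hopf}
f(t,\lambda)=\min_{\gamma>0}\{J_\kappa(\lambda+t\gamma)+t\ell(\gamma)\}.
\end{equation}
Let $f^\epsilon(t,\lambda)$ be the average of $f$ over $[t,t+\epsilon]\times[\lambda,\lambda+\epsilon]$ against a smooth kernel. Then $M^\epsilon=2\partial_\lambda f^\epsilon$ is bounded, nonnegative and nonincreasing in $\lambda$. Also $e^\epsilon=\partial_tf^\epsilon-\Phi(M^\epsilon)$ tends to zero in $L^1$ on bounded sets. Along a path $\lambda(u)$ with $\lambda(0)=\lambda_0$ and speed $\gamma(u)>0$,
\[
f^\epsilon(t,\lambda_0)=f^\epsilon(0,\lambda(t))+\int_0^t\Big[\Phi(M^\epsilon)-\frac{\gamma(u)M^\epsilon}2+e^\epsilon\Big](t-u,\lambda(u))\,du .
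\]
For a constant speed $\gamma$, the first two terms in the bracket integrate to at most $t\ell(\gamma)$. For the speed $\gamma(u)=1/(\omega^2+M^\epsilon(t-u,\lambda(u)))$, they integrate to $\int_0^t\ell(\gamma(u))du\ge t\ell(\bar\gamma)$, where $\bar\gamma$ is the mean speed. In both cases the speed is bounded and nondecreasing in $\lambda$, so $\partial\lambda(u)/\partial\lambda_0\ge1$. After averaging over $\lambda_0$ in an interval, the contribution of $e^\epsilon$ therefore vanishes as $\epsilon\to0$. Shrinking the interval gives both inequalities in \eqref{eq:hopf}.

The limit $f$ thus does not depend on the subsequence, and \eqref{eq:orth} holds along the full sequence. Let $\gamma$ be a minimizer in \eqref{eq:hopf} at a regular point. Varying $\lambda$ with $\lambda+t\gamma$ fixed gives a smooth upper bound that touches $f(t,\cdot)$ at that point. Hence $M(t,\lambda)=-2\ell'(\gamma)=1/\gamma-\omega^2$. At $\lambda=0$ and $\gamma=1/a$, the objective in \eqref{eq:hopf} equals \eqref{eq:Dgen} up to a constant. By continuity and coercivity,
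\begin{equation}\label{eq:acc}
\text{all limit points of $M(t',\lambda)$, as regular $(t',\lambda)\to(t,0)$, lie in $[M_-,M_+]$.}
\end{equation}

\noindent\textbf{Step 4: removing the side observation.}
For (b), fix a regular $(t,\lambda)$. Let $\tilde\theta=\E[\theta\mid\mathcal D_j,\tilde y]$, $w=\theta-\tilde\theta$ and $u=(b-\tilde\theta)/\nn{b-\tilde\theta}$, with $0/0=0$. Then $\nn{b-\theta}^2\ge\nn w^2-\ip wu^2$. For any fixed number $l$ of replicas, \eqref{eq:orth} gives $\sum_{i\le l}\ip{w^i}u^2\le M(t,\lambda)+o_P(1)$. Each summand has the law of $\ip wu^2$ and $l$ is arbitrary, so $\ip wu\toP0$. Thus $\nn{b-\theta}^2\ge M(t,\lambda)-o_P(1)$, and \eqref{eq:acc} gives (b).

For (a), take a regular $(t-\epsilon,\lambda)$ and put $j'=\lfloor(t-\epsilon)n\rfloor$. By the chain rule and data processing,
\[
\sum_{i=j'}^{j-1}I(y_{i+1};\tilde y\mid\mathcal D_i,g_{i+1})\le I(\theta;\tilde y)\le\tfrac\lambda2\E\|\theta\|^2 .
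\]
Some term, with index $i$, is therefore at most $C\lambda/\epsilon$. That term is the mean divergence between the predictive laws of $y_{i+1}$ with and without $\tilde y$. Their means differ by $g_{i+1}^Td$, where $d=\E[\theta\mid\mathcal D_i,\tilde y]-\E[\theta\mid\mathcal D_i]$. So \eqref{eq:hell} and Cauchy--Schwarz give $\E\nn d\le C\sqrt{\lambda/\epsilon}$. By uniform integrability, $\limsup_n\E\nn d^2\to0$ as $\lambda\to0$. Additional data can only reduce the mean squared error, so
\[
\E\nn{\theta-\bar\theta}^2\le\E\nn{\theta-\E[\theta\mid\mathcal D_{j'},\tilde y]}^2+\E\nn d^2 .
\]
Let $n\to\infty$, then $\lambda\to0$, then $\epsilon\to0$. Now \eqref{eq:orth} and \eqref{eq:acc} give (a).

\medskip\noindent\textbf{Step 5: the case $\omega=0$.}
Adding noise increases the Bayes error, so (a) follows from upper semicontinuity of $M_+$. For (b), write $\theta=\theta'+\epsilon h'$, where $\theta'$ is the signal with parameter $\kappa'=(\kappa^2-\epsilon^2)^{1/2}$. With probability tending to one, $GG^T\succeq c^2I$ for $c=(1-\sqrt t)/2$. Take labels from $\mathcal M(t,\kappa',c\epsilon)$ and add Gaussian noise of covariance $\epsilon^2(GG^T-c^2I)$. The result has the same joint law with $(G,\theta')$ as $G\theta$. Hence $\nn{b-\theta'}^2\ge M_-(t,\kappa',c\epsilon)-o_P(1)$. Since $\nn{\theta-\theta'}\toP\epsilon$, letting $\epsilon\to0$ proves (b).

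\medskip\noindent\textbf{Step 6: part (c).}
Put $w=\theta-\bar\theta$. By (b), $(M-\nn w^2)_+\to0$ in $L^1$. Together with (a), this gives $\nn w^2\to M$ in $L^1$. Applying (b) to $\bar\theta\pm\epsilon u$ gives $|\ip wu|\le\epsilon/2+o_P(1)$ for every $\epsilon>0$. Taking $u$ along $\bar\theta$ and using \eqref{eq:norm} gives the limit of $\nn{\bar\theta}^2$.
\end{proof}

\section{Fundamental Limits}

From now on we use whitened coordinates $b=\Sigma^{1/2}\beta$ and $G=X\Sigma^{-1/2}$, and view $r$ and $\Psi_\eta$ as functions of $b$. The solution set becomes $A=\{b:Gb=y\}$. Let $P$ be the orthogonal projector onto the row space of $G$, let $P^\perp=I-P$, and let $\Pi$ be the projection onto $A$.

\subsection{The Law of the Solution Set}

In the \emph{folded model}, $\theta=\xi+sh$ and $A=\{b:Gb=G\theta\}$. This is the solution set of $\mathcal M(\delta,s,0)$.

\begin{lemma}\label{lem:reduce}
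Consider a sequence of events determined by $\xi$, $A$ and independent randomness. If their probabilities tend to zero in the folded model, they do so in the original model.
\end{lemma}

\begin{proof}
Let $O=(GG^T)^{-1/2}G$. In the original model,
\[
A=\{b:Ob=O\xi+(GG^T)^{-1/2}z\}.
\]
The noise vector here is rotationally invariant and, by Proposition \ref{f:wishart}, independent of $(O,\xi)$. Its squared norm is $n\|z\|^2/\chi^2_{n-m+1}$, with the denominator independent of $z$. So it has the law of $\hat s e$, where $e\sim\mathcal N(0,I_m)$ is independent of $\hat s^2=n\sigma^2/\chi^2_{n-m+1}$. The folded model has the same description with $s$ in place of $\hat s$.

The likelihood ratio of $\mathcal N(0,\hat s^2I_m)$ with respect to $\mathcal N(0,s^2I_m)$ has second moment $(1-(\hat s^2/s^2-1)^2)^{-m/2}$. For fixed $K$ and large $n$, this is bounded on the event $|\hat s^2/s^2-1|\le K/\sqrt n$. The sequence $\sqrt n(\hat s^2/s^2-1)$ is tight. Apply Cauchy--Schwarz conditionally on $\hat s$, and let $K\to\infty$.
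\end{proof}

It therefore suffices to prove Theorems \ref{thm:lower} and \ref{thm:attain} in the folded model.

\subsection{Proof of Theorem \ref{thm:lower}}

For the parameters $(\delta,s,0)$, the value of \eqref{eq:Dgen} at $M$ is $D(M+\delta s^2)$. Hence $M_-=\alpha_\circ^2-\delta s^2$.

Let $b\in A$ be set-based, and put $d=P^\perp(b-\xi)$. Since $P(b-\xi)=sPh$ and $\sigma^2+\delta s^2=s^2$,
\[
r(b)=s^2+\nn d^2+o_P(1).
\]
Given $G$, the vector $P^\perp h$ is independent of $(\xi,b)$. Since $b-\theta=d-sP^\perp h$,
\[
\nn{b-\theta}^2=\nn d^2+(1-\delta)s^2+o_P(1)(1+\nn d).
\]
Subtracting, and using $\nn d^2\le r(b)$, gives
\begin{equation}\label{eq:risk}
r(b)=\delta s^2+\nn{b-\theta}^2+o_P(1)\big(1+\sqrt{r(b)}\big).
\end{equation}
Proposition \ref{prop:bayes}(b) now gives $r(b)\ge\alpha_\circ^2-o_P(1)$. \qed

\subsection{Proof of Proposition \ref{prop:scalar}}

The term $J(\delta/a)$ does not involve $\sigma$. The remaining terms of $D$, and those of $D_B$, have a strictly negative mixed derivative in $(a,\sigma^2)$. Let $a$ be a minimizer at $\sigma$ and $a'$ a minimizer at $\sigma'>\sigma$. If $a'<a$, both points lie in both domains, and adding the two optimality inequalities contradicts this sign. So $a\le a'$. The intervals spanned by the minimizers at different noise levels thus have disjoint interiors, and only countably many are nondegenerate.

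In the diagonal model, let $\mmse(\gamma)=2J'(\gamma)$ be the Bayes error for $\Lambda B$ given $(\Lambda,\sqrt\gamma\Lambda B+H)$. Proposition \ref{f:channel}, applied to $\Lambda V_\alpha$, gives $\mathcal I_\Lambda(V_\alpha)=\gamma-\gamma^2\mmse(\gamma)$ at $\gamma=\delta/\alpha^2$. Therefore
\[
2D'(\alpha^2)=\frac{\mathcal I_\Lambda(V_\alpha)}\delta-\frac{1-\delta}{\alpha^2-\delta s^2},
\]
which vanishes exactly when \eqref{eq:VH} holds. \qed

\section{Optimal Implicit Bias}

We work in the folded model and assume that $D$ has a unique minimizer. For inference on $(\xi,\theta)$, the data are equivalent to the rows $o_i$ of $O$ and the labels $y_i^\circ=o_i^T\theta=o_i^T\xi+se_i$, where the $e_i$ are independent standard Gaussians. The posterior of $\xi$ is
\[
\mu(dx)=Z^{-1}\exp\big(-\|x-\Pi x\|^2/(2s^2)\big)\,\pi(dx).
\]
Let $\bar\xi$ be its mean and put $v=P^\perp\bar\xi$. Then $\bar\theta=P\theta+v=\Pi\bar\xi$ is set-based. By Proposition \ref{prop:bayes}(c) and \eqref{eq:risk},
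\begin{equation}\label{eq:thetabar}
\nn{\bar\theta}^2\toP q,\qquad r(\bar\theta)\toP\alpha_\circ^2 .
\end{equation}
We will show that every minimizer of $\Psi_\eta$ on $A$ is close to $\bar\theta$.

\subsection{An Exponential Tail for the Posterior}

\begin{lemma}\label{lem:tail}
For $\zeta\in(0,1)$ let $\mathcal H=\{x:\nn x\le R,\ \ip{x-\bar\xi}v\le-\zeta\}$. There is $c_\zeta>0$ such that $\mathbb P(\mu(\mathcal H)\le e^{-c_\zeta n})\ge1-\zeta$ for all large $n$.
\end{lemma}

\begin{proof}
Reveal the pairs $(o_i,y_i^\circ)$ one at a time. Let $\mathcal F_j$ be the resulting filtration, and let a subscript $j$ denote the objects built from the first $j$ pairs. Thus $v_j=P_j^\perp\bar\xi_j=P_j^\perp\bar\theta_j$ and $\ip{\bar\xi_j}{v_j}=\nn{v_j}^2$. Put $j_0=\lfloor(\delta-\epsilon)n\rfloor$. For $j_0\le j\le m$,
\[
v_j-v_{j_0}=P_j^\perp(\bar\theta_j-\bar\theta_{j_0})-(P_j-P_{j_0})\bar\theta_{j_0}.
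\]
Doob's inequality and the uniformity of the new rows give
\[
\E\max_{j_0\le j\le m}\nn{v_j-v_{j_0}}^2\le8\,\E\nn{\bar\theta_m-\bar\theta_{j_0}}^2+2\,\frac{m-j_0}{n-j_0}\,\E\nn\theta^2 .
\]
The first expectation on the right is a difference of two Bayes errors. By Proposition \ref{prop:bayes}, its upper limit is at most $M_+(\delta-\epsilon,s,0)-M_+(\delta,s,0)$. By upper semicontinuity, the right side can therefore be made as small as we like by choosing $\epsilon$ small.

Let $E_j\in\mathcal F_j$ be the event that, for all $j_0\le i\le j$,
\[
\nn{v_i-v_{j_0}}\le\zeta/(12R)\qquad\text{and}\qquad\E[\nn\xi^2\mid\mathcal F_i]\le R^2 .
\]
The second condition holds for all $i$ with probability tending to one, by \eqref{eq:norm} and the maximal inequality. Fix $\epsilon$ so that $\mathbb P(E_m)\ge1-\zeta/2$ for large $n$.

Define the $\mathcal F_{j_0}$-measurable set
\[
\mathcal H_0=\{x:\nn x\le R,\ \ip x{v_{j_0}}-\nn{v_{j_0}}^2\le-\zeta/2\}.
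\]
On $E_j$, and for $\nn x\le R$, replacing $v_{j_0}$ by $v_j$ changes $\ip x{v_{j_0}}-\nn{v_{j_0}}^2$ by at most $\zeta/4$. Consequently $\mathcal H\subseteq\mathcal H_0$ on $E_m$, and on $E_j$ we have $\ip{x-\bar\xi_j}{v_j}\le-\zeta/4$ for all $x\in\mathcal H_0$.

Suppose that $E_j$ holds and $\mu_j(\mathcal H_0)>0$. Let $p_1$ and $p_2$ be the predictive laws of $(o_{j+1},y_{j+1}^\circ)$ under $\mu_j$ and under $\mu_j(\cdot\mid\mathcal H_0)$. Under both, $o_{j+1}$ is uniform on the unit sphere of the range of $P_j^\perp$. Consider the statistic $Y=y_{j+1}^\circ\,o_{j+1}^Tv_j$. Given $\xi=x$, its mean is $\frac n{n-j}\ip x{v_j}$. So its means under $p_1$ and $p_2$ differ by at least $\zeta/4$. Its second moments are at most $3R^4/(1-\delta)^2+s^2R^2/(1-\delta)$. By \eqref{eq:hell}, $d_H^2\ge2c$ for some $c>0$ independent of $j$ and $n$.

Bayes' rule gives $\mu_{j+1}(\mathcal H_0)=\mu_j(\mathcal H_0)\,dp_2/dp_1$, evaluated at the new pair. Hence, on $E_j$,
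\[
\E\big[\sqrt{\mu_{j+1}(\mathcal H_0)}\mid\mathcal F_j\big]=(1-d_H^2/2)\sqrt{\mu_j(\mathcal H_0)}\le e^{-c}\sqrt{\mu_j(\mathcal H_0)}.
\]
The bound is trivial if $\mu_j(\mathcal H_0)=0$. Iterating gives $\E[\sqrt{\mu_m(\mathcal H_0)};E_m]\le e^{-c(m-j_0)}$. Markov's inequality completes the proof, with $c_\zeta=c\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:attain}}

Fix $\zeta\in(0,1)$ and then a small $\eta>0$. The constants $C$ and those in $O(\cdot)$ depend only on $R$ and $s$. With probability tending to one, $\nn\theta\le R$, $\nn{\bar\xi}\le R$, and any fixed number of replicas lie in the ball of radius $R$.

\medskip\noindent\textbf{Step 1: the potential measures posterior mass.}
The bound on $\|C(\mathbf x)\|_F$ in $T_c$ makes $W_c$ Lipschitz with constant $\eta/s^2$. By Proposition \ref{f:conc}(b),
\[
\mathbb P\Big(\max_{c\in\mathcal N}|W_c(P)-w_c|>\sqrt\eta\Big)\le2(3R/\eta)^n e^{-c'ns^4/\eta}
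\]
for an absolute $c'>0$. This tends to zero when $\eta$ is small.

Put $U(c)=-\frac1{kn}\log\mu^{\otimes k}(T_c)$, which is nonnegative. For every tuple,
\[
\frac1k\sum_i\|x^i-\Pi x^i\|^2=\|\bar x-\Pi\bar x\|^2+\tr(PC(\mathbf x)).
\]
On $T_c$ we have $\nn{\bar x-\Pi\bar x}^2=\nn{c-\Pi c}^2+O(\eta)$. So, with probability tending to one and uniformly in $c\in\mathcal N$,
\[
U(c)=w_c+\frac{\nn{c-\Pi c}^2}{2s^2}+\frac{\log Z}n+O(\sqrt\eta).
\]
By Pythagoras' theorem, uniformly in $b\in A$,
\begin{equation}\label{eq:key}
\Psi_\eta(b)+\frac{\log Z}n=\min_{c\in\mathcal N}\Big\{U(c)+\frac{\nn{b-\Pi c}^2}{2s^2}\Big\}+(\nn b^2-q)_++O(\sqrt\eta).
\end{equation}

\noindent\textbf{Step 2: a point of small potential.}
We have $P^\perp(\xi-\bar\xi)=\theta-\bar\theta-sP^\perp h$, and $P^\perp h$ is independent of the labels given $O$. Apply Proposition \ref{prop:bayes}(c) with $u$ along $P^\perp(x-\bar\xi)$, where $x$ is a replica from $\mu$. It shows that two replicas satisfy $\ip{P^\perp(x^1-\bar\xi)}{P^\perp(x^2-\bar\xi)}\toP0$. Hence the mean $\bar x$ of $k$ replicas satisfies
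\begin{equation}\label{eq:mean}
\nn{P^\perp(\bar x-\bar\xi)}^2\le4R^2/k+o_P(1)\le\eta^2+o_P(1).
\end{equation}

Partition $[-R^2,R^2]$ into finitely many intervals of length at most $\eta$. By Ramsey's theorem there is $k'$, independent of $n$, such that any $k'$ vectors in the ball include $k$ whose pairwise products $\ip{x^i}{x^l}$ all lie in one interval. The normalized Gram matrix of these $k$ vectors differs from a constant matrix by at most $\eta$ off the diagonal and $2R^2$ on it. Centering the vectors removes the constant matrix and does not increase the Frobenius norm of the remainder. Thus
\[
\|C(\mathbf x)\|_F\le\frac nk\sqrt{k^2\eta^2+4kR^4}\le2\eta n .
\]
Apply this to $k'$ replicas and take a union bound over subsets. With probability tending to one, the $k$-tuples in the ball that satisfy this inequality have $\mu^{\otimes k}$-mass at least $\frac12\binom{k'}k^{-1}$. By \eqref{eq:mean}, those that also satisfy $\nn{P^\perp(\bar x-\bar\xi)}\le2\eta$ have mass at least $\frac14\binom{k'}k^{-1}$. Each of these tuples lies in some $T_c$. By pigeonholing, there is $c_0\in\mathcal N$ with
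\[
U(c_0)\le k^{-1}\log(3R/\eta)+o(1)\le C\eta,\qquad
\nn{\Pi c_0-\bar\theta}=\nn{P^\perp(c_0-\bar\xi)}\le3\eta .
\]
In particular $\mathcal N$ is nonempty. By \eqref{eq:thetabar}, the right side of \eqref{eq:key} at $b=\Pi c_0$ is at most $C\sqrt\eta$.

\medskip\noindent\textbf{Step 3: locating all minimizers.}
Let $b$ be any minimizer of $\Psi_\eta$ on $A$. The three main terms on the right of \eqref{eq:key} are nonnegative. By Step 2, there is therefore $c\in\mathcal N$ with
\[
U(c)\le C\sqrt\eta,\qquad\nn{b-\Pi c}\le C\eta^{1/4},\qquad\nn b^2\le q+C\sqrt\eta .
\]
Work on the event of Lemma \ref{lem:tail}. Tuples with at least $\zeta k$ entries in $\mathcal H$ have $\mu^{\otimes k}$-mass at most $2^ke^{-c_\zeta\zeta kn}$. Choose $\eta$ so that $C\sqrt\eta<c_\zeta\zeta/2$. For large $n$, the set $T_c$ must then contain a tuple with fewer than $\zeta k$ entries in $\mathcal H$. Averaging over its entries gives $\ip{c-\bar\xi}v\ge-C(\zeta+\eta)$.

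Both $b$ and $\bar\theta$ lie in $A$, and $P^\perp\bar\theta=v$. Therefore
\[
\ip{b-\bar\theta}{\bar\theta}=\ip{b-\bar\theta}v=\ip{b-\Pi c}v+\ip{c-\bar\xi}v\ge-C(\zeta+\eta^{1/4}).
\]
With \eqref{eq:thetabar}, this gives
\[
\nn{b-\bar\theta}^2=\nn b^2-\nn{\bar\theta}^2-2\ip{b-\bar\theta}{\bar\theta}\le C(\zeta+\eta^{1/4}).
\]
The bound holds for all minimizers at once, with probability at least $1-\zeta-o(1)$. Let $\zeta$ and $\eta$ tend to zero slowly enough with $n$. Then \eqref{eq:thetabar} and Lemma \ref{lem:reduce} prove the theorem. \qed

\section{Optimal Interpolation}

\subsection{Proof of Theorem \ref{thm:int}}

The original model is $\mathcal M(\delta,0,\sigma)$, for which \eqref{eq:Dgen} is $D_B$. Put $\bar\xi=\Sigma^{1/2}\bar\beta$ and $w=\xi-\bar\xi$. Proposition \ref{prop:bayes}(c) applies with $M=\alpha_B^2-\sigma^2$. For every estimator $b$ it gives
\[
r(b)=\alpha_B^2+\nn{b-\bar\xi}^2+o_P(1)(1+\nn{b-\bar\xi}).
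\]
On $A$, the middle term is at least $\Gamma:=\nn{\Pi\bar\xi-\bar\xi}^2$, with equality for \eqref{eq:best}. It remains to prove that
\begin{equation}\label{eq:Gamma}
\Gamma\toP\Gamma_*:=\frac{\delta s^4}{\alpha_B^2+\delta s^2}.
\end{equation}

Let $K=(GG^T)^{-1}$ and $p=G^TKz$, and let bars denote posterior means. Then $\bar z=y-G\bar\xi$ and $\bar p=G^TK\bar z=\Pi\bar\xi-\bar\xi$, so $\Gamma=\nn{\bar p}^2$. By Proposition \ref{f:wishart}, $\nn p^2$ is $\sigma^2$ times a ratio of independent $\chi^2_m$ and $\chi^2_{n-m+1}$ variables. It therefore tends to $\delta s^2$ with all moments. In particular, $\Gamma$ has bounded moments. From $Gw=\bar z-z$ we get $Pw=\bar p-p$. Hence
\begin{equation}\label{eq:wp}
\E[\ip wp\mid G,y]-(\Gamma-\delta s^2)\to0\quad\text{in }L^1 .
\end{equation}

\noindent\textbf{Leaving one sample out.}
Primes now denote objects built from the first $m-1$ samples. Proposition \ref{prop:bayes} and \eqref{eq:wp} apply to them too. Put $\Delta=\|P'^\perp g_m\|^2$, which is distributed as $\chi^2_{n-m+1}/n$. We claim that
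\begin{equation}\label{eq:loo}
(Kz)_m=\frac{z_m-g_m^Tp'}\Delta,\qquad
\bar z_m=\frac{\sigma^2}{\alpha_B^2}(z_m+g_m^Tw')+o_P(1),\qquad
\Gamma-\Gamma'\toP0 .
\end{equation}
The first identity is block inversion of $GG^T$.

For the second, let $\nu$ be the law of $g_m^Tw'$ given $(G,y')$. Let $e=y_m-g_m^T\bar\xi'=z_m+g_m^Tw'$, and let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Bayes' rule gives
\[
\bar z_m=\frac{\int(e-u)\varphi_\sigma(e-u)\,\nu(du)}{\int\varphi_\sigma(e-u)\,\nu(du)} .
\]
Proposition \ref{prop:bayes}(c), with $u$ along a centered replica, verifies the hypotheses of Lemma \ref{lem:clt}. So $\nu\to\mathcal N(0,M)$ weakly in probability. The ratio then converges to $\sigma^2e/(\sigma^2+M)$, uniformly for bounded $e$. Since $e$ is tight, the second claim follows.

For the third, $\E\nn{\bar\xi-\bar\xi'}^2$ is a difference of two Bayes errors with the same limit, so it tends to zero. Also
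\[
\|\Pi\bar\xi'-\bar\xi'\|^2-\|\Pi'\bar\xi'-\bar\xi'\|^2=\frac{(z_m+g_m^T(w'-\bar p'))^2}\Delta ,
\]
which is tight. Dividing by $n$ proves the third claim.

\medskip\noindent\textbf{A linear equation for $\Gamma$.}
Let $\phi$ be bounded and Lipschitz. Conditioning on the data, and then using the symmetry of the samples,
\[
\E[\phi(\Gamma)\Gamma]=\frac1n\E[\phi(\Gamma)\,\bar z^TKz]=\frac mn\E[\phi(\Gamma)\,\bar z_m(Kz)_m].
\]
The variables $\bar z_m$ and $e$ are bounded in $L^2$. The variables $(Kz)_m$ and $z_m-g_m^Tp'$ are bounded in $L^4$. By uniform integrability, we may substitute \eqref{eq:loo} and replace $\Delta$ by $1-\delta$. Integrating over $(g_m,z_m)$ and then applying \eqref{eq:wp} gives
\[
\E[\phi(\Gamma)\Gamma]=\frac{\delta s^2}{\alpha_B^2}\E\big[\phi(\Gamma')(\sigma^2-\ip{w'}{p'})\big]+o(1)
=\frac{\delta s^2}{\alpha_B^2}\E\big[\phi(\Gamma)(s^2-\Gamma)\big]+o(1).
\]
Equivalently, $\E[\phi(\Gamma)(\Gamma-\Gamma_*)]\to0$. Taking $\phi(x)$ to be $x-\Gamma_*$ clipped to $[-1,1]$ proves \eqref{eq:Gamma}. \qed

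\subsection{Proof of Corollary \ref{cor:gap}}

The two inequalities follow from \eqref{eq:aint} and from Theorems \ref{thm:attain} and \ref{thm:int}. Define
\[
\mathsf v(\gamma)=\frac{\mmse(\gamma)}{1-\gamma\mmse(\gamma)},
\]
so that $1/\mathcal I_\Lambda(V_\alpha)=\mathsf v(\delta/\alpha^2)+\alpha^2/\delta$. Then \eqref{eq:VH} is equivalent to
\begin{equation}\label{eq:v}
\alpha^2=s^2+(1-\delta)\,\mathsf v(\delta/\alpha^2),
\end{equation}
and $\alpha_\circ$ satisfies this equation. Stationarity of $D_B$ gives $\alpha_B^2=\sigma^2+\mmse(\delta/\alpha_B^2)$. Substituting this in \eqref{eq:aint} yields
\[
\aint^2=s^2+(1-\delta)\,\mathsf v(\delta/\alpha_B^2).
\]
If $\Lambda B$ is conditionally Gaussian with a fixed variance, then $\mathsf v$ is identically equal to that variance, and $\aint=\alpha_\circ$.

Otherwise $\mmse>0$, and Proposition \ref{f:channel} gives $(1/\mathsf v)'=\Var(\mathcal V)/(\E\mathcal V)^2$. Suppose this vanished at some $\gamma>0$. Then the conditional log-density of $\Lambda B+H/\sqrt\gamma$ would have a constant second derivative, the same for almost every $\Lambda$. Dividing characteristic functions would make $\Lambda B$ conditionally Gaussian with a fixed variance, which we have excluded. So $\mathsf v$ is strictly decreasing. Since $\alpha_B<\alpha_\circ$, we get $\aint<\alpha_\circ$. \qed

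\section{Proofs for the Special Cases}

\subsection{Proof of Proposition \ref{prop:rad}}

(a) With $a=s^2x$,
\[
D(a)-\tfrac\delta2\log s^2=J\big(\delta/(s^2x)\big)+\tfrac12\log x-\tfrac{1-\delta}2\log(x-\delta).
\]
The first term on the right lies in $[0,\log2]$ and tends to $\log2$ locally uniformly as $\sigma\to0$. The rest tends to infinity at both ends of $(\delta,\infty)$ and has its unique minimum at $x=1$.

(b) Put $\tau=\alpha/\sqrt\delta$ and $V=B+\tau H$. The limiting error $\alpha^2$ in \cite[Theorem 3.1]{VH} satisfies
\[
\E[HS]=1-\delta,\qquad\E S^2=1-\delta-\sigma^2/\tau^2,\qquad S=(V-\mathrm{prox}(V))/\tau,
\]
where $\mathrm{prox}$ is a proximal map of the scalar potential and hence is $1$-Lipschitz. It follows that
\[
\E(\mathrm{prox}(V)-B)^2=\tau^2\E(H-S)^2=\delta\tau^2-\sigma^2 .
\]
For $0<x<1/\tau$, the errors $\mathrm{prox}(-1+\tau x)+1$ and $\mathrm{prox}(1-\tau x)-1$ differ by at least $2\tau x$. Their squares therefore sum to at least $2\tau^2x^2$. Integrating gives $\delta\ge\E[H^2;0<H<1/\tau]$. The right side tends to $1/2$ as $\tau\to0$, so $\tau$ is bounded below in terms of $\delta$ alone.

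(c) The hypothesis $\delta<\mmse(1)$ says that $\delta<(1-\delta)\mathsf v(1)$. So the left side of \eqref{eq:v} is smaller than the right side at $\alpha^2=\delta$. It is larger for large $\alpha$, because $\mmse(\gamma)\le1/(1+\gamma)$ implies $\mathsf v\le1$. Hence there is a solution with $\alpha^2>\delta$. By (a), the solution $\alpha_\circ$ satisfies $\alpha_\circ^2<\delta$ for small $\sigma$. \qed

\subsection{Proof of Proposition \ref{prop:grid}}

Write $J_N$ for $J$, and $J_\infty$ for the function belonging to the uniform law on $[0,1]$. Then $J_N\to J_\infty$ uniformly on bounded sets. Let $\mathcal E(x)$ be the entropy of $xH$ rounded to the nearest integer. It satisfies $\mathcal E(x)\le\log(1+x)+C$, and $\mathcal E(x)\to0$ as $x\to0$. The observation $B+H/\sqrt\gamma$ and the rounded value of $NH/\sqrt\gamma$ together determine $B$. Therefore
\[
0\le\log N-J_N(\gamma)\le\mathcal E(N/\sqrt\gamma).
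\]
In particular $J_\infty(\gamma)\ge\frac12\log\gamma-C$, so
\[
\bar D=\inf_{a>0}\big\{J_\infty(\delta/a)+\tfrac\delta2\log a\big\}
\]
is finite. Pick $c_0$ with $\delta/2<c_0<-\frac12\log(1-\delta)$. Choose $\sigma_N$ outside the exceptional set of Proposition \ref{prop:scalar} so that $\log N+\delta\log\sigma_N\to\bar D-c_0$. Then $N\sigma_N\to0$.

Both $D(a)$ and $D_B(a)$ are at least $J_N(\delta/a)+\frac\delta2\log a$. For fixed $a$, both converge to $J_\infty(\delta/a)+\frac\delta2\log a$. In particular, $\limsup_N\min D\le\bar D$. After passing to a subsequence, any sequence $a_N$ falls into one of three cases.
\begin{enumerate}
\item $a_N$ is bounded away from zero. Then both objectives have lower limit at least $\bar D$.
\item $a_N\to0$ and $N^2a_N$ is bounded away from zero. Then $J_N(\delta/a_N)\ge-\frac12\log a_N-O(1)$, and both objectives tend to infinity.
\item $N^2a_N\to0$. Then $J_N(\delta/a_N)=\log N-o(1)$. The other terms of $D$ are minimized at $a=s^2$, so
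\[
D(a_N)\ge\bar D-c_0-\tfrac12\log(1-\delta)-o(1).
\]
With $x_N=a_N/\sigma_N^2$, we also have $D_B(a_N)=\bar D-c_0+\frac\delta2(\log x_N+1/x_N)+o(1)$.
\end{enumerate}
The lower bound for $D$ in case 3 exceeds $\bar D$ in the limit. So the minimizers of $D$ fall into case 1, and $\liminf\alpha_\circ^2>0$.

On the other hand, $D_B(\sigma_N^2)\to\bar D-c_0+\delta/2<\bar D$. So the minimizers of $D_B$ fall into case 3, with $x_N\to1$. Thus $\alpha_B^2/\sigma_N^2\to1$, and \eqref{eq:aint} gives $\aint^2/s^2\to1$. \qed

\end{document}
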